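# N-Step Capturability, Hidden Convexity and Maximal-Region Tracking Control of the 3D Variable Height Inverted Pendulum with Stiffness Limits

Claude

*Autonomous unpublished manuscript*

*Abstract* — For the Linear Inverted Pendulum, it is known exactly which pushes can be absorbed in $N$ steps. When the height may vary, the dynamics become bilinear, and step recovery has been studied through approximations or nonconvex optimization. This work gives necessary and sufficient conditions for $N$-step capturability of the 3D Variable Height Inverted Pendulum (VHIP) along any timed sequence of convex contact surfaces, including uneven terrain and flight phases. The leg stiffness is bounded, with a positive lower bound in the last phase. Friction and kinematic limits are not modeled. We prove that a change of variables makes the problem convex without any relaxation. We also prove that every unavoidable fall is certified by a single direction in space, through a scalar equation solvable in closed form. In particular, capture regions are convex. Finally, we consider walking or running references that regularly keep a margin to their input limits on a flat, non-vertical foot. We give a locally Lipschitz feedback, with one virtual state, that tracks such a reference exponentially from every state from which it can be tracked at all.

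## I. Introduction

A robot that has been pushed must decide whether it can still avoid a fall and, if so, where and when to step. These questions are usually put to a reduced model of the Center of Mass (CoM). For the Linear Inverted Pendulum (LIP) [1], whose height is constant, they have exact answers in the Capture Point [2] and the $N$-step capture regions [3]. Recent work on scheduled gaits [4] and footstep planning [5] still relies on that model.

The VHIP frees the height by making the leg stiffness an input, next to the Center of Pressure (CoP). Koolen et al. [6] found its exact 0-step condition in 2D with a point foot. García, Griffin and Pratt [7] extended it to 3D and a finite foot. With unbounded stiffness, balance is possible when the foot meets the region below the ballistic trajectory. Otherwise a plane separating the two shows that it is impossible. They also gave feedback laws based on a virtual state. Two of the problems they left open are $N$-step capturability, and tracking a walking reference from the whole region where tracking is possible.

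Caron et al. [8], [9], building on [10], [11], characterize the inputs that capture a given state by a *boundedness condition*. To find such an input, [9] restricts the CoP to a parametric family and solves a nonconvex program. A failed search therefore does not show that the robot must fall.

Posa et al. [12] approximate capture basins by sums of squares. Liu et al. [13] give inner and outer approximations under stiffness bounds, in 2D and without steps. The tracking controller of [14] is designed on a linearization around the reference. To our knowledge, no exact test on the state of the VHIP was known once the robot steps.

In this work we address both open problems. The boundedness condition contains a scalar weight function, which in [8], [9] replaces time as the independent variable. We keep time and take the weight as the *unknown*. All the constraints then become convex, much as in the linear programming form of Markov decision problems [15]. This convexity shows that the plane argument of [7], suitably extended, detects every fall.

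The contributions, for the model and assumptions of Section II, are:

- An exact convex formulation of capturability along any timed contact sequence, and of viability along an infinite one (Theorem 1).
- A necessary and sufficient condition on the current state, consisting of one scalar test per direction. Each test takes $O(N)$ elementary operations (Theorem 2).
- Convexity of capture regions, and an exact condition with free footholds and step times when each step has a convex reach that includes stepping in place (Corollaries 1 and 2).
- The $N$-step form of the ballistic condition of [7] for unbounded stiffness, outside one degenerate configuration (Corollary 3).
- A feedback law with the largest possible region of attraction, for references that regularly keep a margin on a flat, non-vertical foot (Theorem 3).

Section II presents the model, and Section III proves convexity. Section IV gives the capturability conditions, and Section V the controller. Limitations and open problems are discussed in Section VI.

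## II. 3D VHIP MODEL WITH A CONTACT SCHEDULE

In this section we state the model and derive the boundedness condition in the generality that we need.

### A. Dynamical model

With constant angular momentum, the ground force points from the CoP to the CoM, and [7]:

$$\ddot r = u(r-p)+g \tag{1}$$

Where:

$r\in\mathbb R^3$: position of the CoM, with $r(0)=r_0$ and $\dot r(0)=v_0$;

$p\in\mathbb R^3$: position of the CoP;

$u\ge 0$: leg stiffness per unit mass;

$g$: gravity vector.

A *schedule* divides time into phases $I_k=[t_k,t_{k+1})$, with $0=t_0<t_1<\cdots$. It is either *finite*, with $t_{N+1}=\infty$, or infinite, with $t_k\to\infty$. A measurable input $(u,p)$ is *admissible* if

$$p(t)\in CS_k,\qquad 0\le u_k^-\le u(t)\le u_k^+,\qquad t\in I_k. \tag{2}$$

Each Contact Surface $CS_k\subset\mathbb R^3$ is nonempty, compact and convex, with arbitrary position and orientation. A flight phase has $u_k^\pm=0$, and its $CS_k$ is only a marker, for example the previous foot. We write $CS(t)$ and $u^\pm(t)$ for the data at time $t$.

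Except in Section IV-D, we assume that there are positive constants $\Omega,\tau,\delta,D$ such that:

- **(A1)** Actuation is bounded: $u^+(t)\le\Omega^2$.
- **(A2)** The legs are loaded regularly: $\int_t^{t+\tau}u^-\,ds\ge\delta$ for all $t\geq0$.
- **(A3)** The average speed is bounded: $|p-p'|\le D(1+|t-t'|)$ for all $p\in CS(t)$ and $p'\in CS(t')$.

For a finite schedule, these say only that the upper bounds are finite and $u_N^->0$. As in [7], friction is taken to be sufficient and no constraint is placed on the state.

A state $(r_0,v_0)$ is *viable* if some admissible input keeps the distance from $r(t)$ to $CS(t)$ bounded. For a finite schedule, it is *$N$-step capturable* if some admissible input makes $r$ converge and $\dot r\to0$. Here $N$ counts the changes of phase. We write $V(r_0)$ for the set of viable velocities at $r_0$.

### B. Ballistic trajectory and weight of an input

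The *ballistic trajectory* is the motion with $u=0$:

$$r_b(t)=r_0+v_0t+\tfrac12 gt^2. \tag{3}$$

The next two lemmas are essentially the boundedness condition of [9]. We prove them because flight phases and nonconvergent inputs are allowed here.

**Lemma 1**: *For every admissible $u$, the equation $\ddot\varphi=u\varphi$ has exactly one bounded solution on $[0,\infty)$ with $\varphi(0)=1$, called the weight of $u$. It is positive, and $\omega=-\dot\varphi/\varphi$ satisfies*

$$\dot\omega=\omega^2-u,\qquad \kappa\le\omega\le\Omega,\qquad \kappa:=\delta e^{-\Omega\tau}. \tag{4}$$

*Proof:* Let $y$ be the solution with $y(0)=\dot y(0)=1$. Then $\dot y$ is nondecreasing and $y\ge1+t$. The function $y(t)\int_t^\infty y^{-2}$ is a positive solution, and its derivative is

$$\dot y(t)\int_t^\infty y^{-2}-\frac1{y(t)}\le\int_t^\infty \dot y\,y^{-2}-\frac1{y(t)}=0 .$$

Normalizing it gives $\varphi$. The solution $\psi$ with $\psi(0)=0$ and $\dot\psi(0)=1$ satisfies $\psi\ge t$, which gives uniqueness.

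The equation for $\omega$ follows by differentiation. If $\omega$ ever exceeded $\Omega$, then $\dot\omega\ge\omega^2-\Omega^2$ would make it blow up in finite time. So $\omega\le\Omega$, and

$$-\dot\varphi(t)\ge\int_t^{t+\tau}u\varphi\ge\delta e^{-\Omega\tau}\varphi(t).$$

□

In particular, $e^{-\Omega(s-t)}\le\varphi(s)/\varphi(t)\le e^{-\kappa(s-t)}$ for $s\ge t$. To each admissible input we attach the velocity

$$v[u,p]=\int_0^\infty\big(\ddot\varphi\,(p-r_0)-\varphi\,g\big)\,dt. \tag{5}$$

**Lemma 2**: *Fix an admissible input, and let $\bar r$ be its trajectory from $(r_0,v[u,p])$. Then $\bar r(t)$ stays at bounded distance from $CS(t)$, and it comes to rest if the input is eventually constant. The trajectory from $(r_0,v_0)$ is*

$$r(t)=\bar r(t)+\psi(t)\,(v_0-v[u,p]),\qquad\psi(t)\ge t. \tag{6}$$

*It stays at bounded distance from $CS(t)$ if and only if $v_0=v[u,p]$ or, equivalently,*

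$$\int_0^\infty\ddot\varphi\,(r_b-p)\,dt=0. \tag{7}$$

*Proof:* Define the Divergent Component of Motion (DCM) of the input by

$$\xi(t)=\frac1{-\dot\varphi(t)}\int_t^\infty(\ddot\varphi\,p-\varphi\,g)\,ds. \tag{8}$$

Let $\bar r$ solve $\dot{\bar r}=\omega(\xi-\bar r)$ with $\bar r(0)=r_0$. Then $\varphi\dot{\bar r}-\dot\varphi\bar r$ equals the integral in (8). Differentiating this identity gives (1), and evaluating it at $0$ gives $\dot{\bar r}(0)=v[u,p]$.

Take $p'\in CS(t)$. Since $\int_t^\infty\ddot\varphi=-\dot\varphi(t)$, (4) and (A3) give

$$|\xi(t)-p'|\le\kappa^{-1}\int_0^\infty e^{-\kappa s}\big(\Omega^2D(1+s)+|g|\big)\,ds.$$

Hence $|\xi(s)-p'|=O(1+t-s)$ for $s\le t$. Also $|r_0-p'|=O(1+t)$. It follows that

$$\bar r(t)-p'=\varphi(t)(r_0-p')+\int_0^t\omega(s)\frac{\varphi(t)}{\varphi(s)}\,(\xi(s)-p')\,ds \tag{9}$$

is bounded uniformly in $t$. If the input is eventually constant, then eventually $\omega=\sqrt u$ and $\xi=p-g/u$. So $\bar r$ comes to rest at that point, above the CoP.

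Equation (6) holds because (1) is affine in $r$ for a fixed input. The "if and only if" follows because $CS(t)$ has diameter at most $D$. Finally, integration by parts gives $\int t\ddot\varphi=1$ and $\int\frac12t^2\ddot\varphi=\int\varphi$. So the integral in (7) equals $v_0-v[u,p]$.

□

Equation (7) says that the robot avoids falling exactly when the ballistic trajectory and the CoP have the same average under the density $\ddot\varphi\ge0$.

## III. HIDDEN CONVEXITY

The weight depends nonlinearly on $u$. In this section we remove that difficulty by using $\varphi$ and $q=\ddot\varphi\,p$ as the unknowns.

### A. Convex form of the problem

**Theorem 1**: *Assume (A1)–(A3). The state $(r_0,v_0)$ is viable if and only if there are a positive bounded function $\varphi$, with Lipschitz derivative, and a measurable function $q$ such that*

$$\varphi(0)=1,\qquad u^-\varphi\le\ddot\varphi\le u^+\varphi,\qquad q(t)\in\ddot\varphi(t)\,CS(t)\quad\text{a.e.}, \tag{10}$$

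$$v_0=\int_0^\infty(q-\ddot\varphi\,r_0-\varphi\,g)\,dt. \tag{11}$$

*These constraints are jointly convex in $(\varphi,q,v_0)$, and linear when the contact surfaces are polytopes. The set $V(r_0)$ is nonempty, compact and convex.*

*Proof:* An admissible input gives a solution of (10), namely its weight and $q=\ddot\varphi p$.

Conversely, given a solution of (10), set $u=\ddot\varphi/\varphi$. Set $p=q/\ddot\varphi$ where $\ddot\varphi>0$, and let $p$ be a fixed point of $CS_k$ elsewhere in phase $k$. This input is admissible, and by the uniqueness in Lemma 1 its weight is $\varphi$. In both directions (11) reads $v_0=v[u,p]$, so Lemma 2 gives the equivalence.

The set $\{(\lambda,\lambda p):\lambda\ge0,\ p\in CS_k\}$ is a convex cone, and all the other constraints are linear. This proves convexity. The set $V(r_0)$ consists of all the velocities (5). It is nonempty, and it is bounded by (A3) and $\varphi\le e^{-\kappa t}$.

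For closedness, take a sequence of admissible inputs $(u_j,p_j)$. Along a subsequence, $(u_j,u_jp_j)$ converges weakly in $L^2$ on bounded intervals. In each phase these functions take values in a fixed compact convex set. So the limit is $(u,up)$ for an admissible input.

The weights $\varphi_j$ are uniformly bounded and uniformly Lipschitz. Any locally uniform limit of them is a bounded solution of $\ddot\varphi=u\varphi$ with value $1$ at $0$. Hence $\varphi_j$ converges locally uniformly to the weight of $u$. The tails of (5) are uniformly small, so $v[u_j,p_j]\to v[u,p]$.

□

We will reuse the last two paragraphs under the name *compactness argument*. The proof also shows how to *mix* two recoveries: take a convex combination of their pairs $(\varphi,q)$. The result recovers from the same combination of the two pushes.

### B. Fixed CoP and final rest

**Lemma 3**: *Every viable state is viable under an input whose CoP is constant in each phase. For a finite schedule, the stiffness can also be taken eventually constant. Hence viability and $N$-step capturability coincide.*

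*Proof:* In each phase, replace $p$ by its average under $\ddot\varphi$, or by any point of $CS_k$ if $\ddot\varphi$ vanishes there. This average lies in $CS_k$, and (5) is unchanged.

Now let the schedule be finite, and put $\alpha=\sqrt{u_N^-}$ and $\beta=\sqrt{u_N^+}$. On $I_N$ we have

$$\omega^2-\beta^2\le\dot\omega\le\omega^2-\alpha^2 .$$

Thus $\omega$ stays in $[\alpha,\beta]$, since otherwise it would blow up or become negative. If $\omega(t_N)$ is an endpoint of that interval, the same inequalities force $\omega$, and so $u$, to be constant on $I_N$.

Otherwise, for $\lambda\in[\alpha,\beta]$, modify $u$ on $I_N$ as follows. Move $\omega$ from $\omega(t_N)$ to $\lambda$, using $u_N^-$ to increase it or $u_N^+$ to decrease it. This takes a finite time, which is continuous in $\lambda$. Then hold $u=\lambda^2$.

Call the results $\omega_\lambda$ and $\varphi_\lambda$. They agree with $\omega$ and $\varphi$ up to $t_N$. By comparison, $\omega_\alpha\le\omega\le\omega_\beta$, and so

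$$\int_{I_N}\varphi_\beta\le\int_{I_N}\varphi\le\int_{I_N}\varphi_\alpha .$$

By continuity, some $\lambda$ gives $\int_{I_N}\varphi_\lambda=\int_{I_N}\varphi$. We also have $\int_{I_N}\ddot\varphi_\lambda=-\dot\varphi(t_N)=\int_{I_N}\ddot\varphi$, and $p$ is constant on $I_N$. So (5) is unchanged, and the robot comes to rest by Lemma 2. Conversely, a capturable state is clearly viable.

□

## IV. N-STEP CAPTURABILITY

In this section we turn Theorem 1 into a condition that involves only the current state and the schedule.

### A. Necessary and sufficient condition

For a unit vector $n$, define

$$c_n(t)=\min_{p\in CS(t)}n\cdot p,\qquad U_t(y)=\begin{cases}u^+(t)\,y,&y\ge0,\\ u^-(t)\,y,&y<0.\end{cases} \tag{12}$$

Let $h_n$ solve the scalar equation

$$\ddot h=U_t\big(h-c_n(t)\big)+n\cdot g,\qquad h(0)=n\cdot r_0,\quad\dot h(0)=n\cdot v_0. \tag{13}$$

These functions have the following meaning:

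$c_n$: position of the plane with normal $n$ that touches the current foot from behind.

$h_n$: coordinate along $n$ of a robot that keeps its CoP on that plane. It pushes as hard as possible when in front of the plane, and as little as possible when behind it.

We say that the direction $n$ *passes* if $h_n-c_n$ is bounded below, and *fails* if $h_n-c_n\to-\infty$.

**Lemma 4**: *Let $G(t,y)$ be nondecreasing and uniformly Lipschitz in $y$. Suppose that $\ddot y\le G(t,y)$, $\ddot h=G(t,h)$, $y(0)\le h(0)$ and $\dot y(0)\le\dot h(0)$. Then $y\le h$ for all $t\ge0$.*

*Proof:* Let $K$ be the Lipschitz constant and $d=\max(y-h,0)$. Then $d(t)\le K\int_0^t(t-s)\,d(s)\,ds$, so $d=0$ by Gronwall's inequality.

□

**Theorem 2**: *Assume (A1)–(A3). Every direction either passes or fails, and $n$ passes if and only if*

$$n\cdot v_0\ \ge\ b(n):=\min_{v\in V(r_0)}n\cdot v. \tag{14}$$

*The state is viable if and only if every direction passes. For a finite schedule, this is the necessary and sufficient condition for $N$-step capturability.*

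*Proof:* Suppose first that $n\cdot v_0\ge b(n)$. Take $v\in V(r_0)$ with $n\cdot v=b(n)$, and a trajectory $r$ from $(r_0,v)$ that stays at bounded distance from $CS(t)$. Like every admissible trajectory, it satisfies

$$n\cdot\ddot r\le u\,(n\cdot r-c_n)+n\cdot g\le U_t(n\cdot r-c_n)+n\cdot g .$$

Lemma 4 gives $n\cdot r\le h_n$. Since $n\cdot r-c_n$ is bounded, $n$ passes.

Suppose now that $n\cdot v_0<b(n)$. We build an input from $h_n$. In each phase, let $p$ be a point of $CS_k$ minimizing $n\cdot p$. Let $u=u^+$ when $h_n\ge c_n$, and $u=u^-$ otherwise.

Let $r$ be the trajectory of this input from $(r_0,v_0)$. Then $n\cdot r$ and $h_n$ solve the same linear equation with the same initial data. By (6),

$$h_n-c_n=(n\cdot\bar r-c_n)+\psi\;n\cdot\big(v_0-v[u,p]\big). \tag{15}$$

The first term is bounded. Since $v[u,p]\in V(r_0)$, we have $n\cdot v[u,p]\ge b(n)>n\cdot v_0$. As $\psi\ge t$, the direction fails.

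By Theorem 1, $V(r_0)$ is closed and convex, so it is the intersection of the half-spaces (14). The last statement follows from Lemma 3.

□

Different directions ask for conflicting stiffnesses and CoPs, although the robot has only one of each. Theorem 2 says that these conflicts can always be resolved. If the robot can avoid falling in each direction separately, then a single input avoids falling in all of them.

### B. Closed-form evaluation

Put $y=h_n-c_n$ and $\gamma=n\cdot g$. At a change of phase, $y$ jumps with the plane and $\dot y$ is continuous. Inside a phase, $\ddot y=U(y)+\gamma$.

Differentiating shows that $\dot y$ solves $\ddot z=uz$ with $u\ge0$. So $\dot y$ has at most one zero in the phase, unless it vanishes identically. Therefore *the stiffness switches at most twice per phase*. Between switches, $y$ is a parabola, or a constant plus a combination of $e^{\pm\sqrt u\,t}$. Each switching time comes from a quadratic equation in $t$ or in $e^{\sqrt u\,t}$.

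In the last phase of a finite schedule, let $P(y)=yU(y)+2\gamma y$. This function is strictly convex, and its minimizer $y_e$ solves $U(y_e)=-\gamma$. The direction passes if and only if

$$\dot y+\operatorname{sgn}(y-y_e)\sqrt{P(y)-P(y_e)}\ \ge\ 0\qquad\text{at }t=t_N. \tag{16}$$

Indeed, $\dot y^2-P(y)$ is conserved, so equality in (16) gives a solution converging to $y_e$. A larger velocity passes by Lemma 4. For a smaller velocity, the gap to that solution is convex with positive initial slope, so it tends to infinity.

One test thus takes $O(N)$ evaluations of elementary functions, and $b(n)$ is found by bisection on $\dot h(0)$. Extended homogeneously, $b$ is concave, and

$$\operatorname{dist}\big(v_0,V(r_0)\big)=\max_{|n|\le1}\big(b(n)-n\cdot v_0\big).$$

The full condition is therefore a concave maximization in three variables, for any number of steps.

The tests also produce inputs. When $\dot h(0)=b(n)$, equation (15) forces the bang-bang input to have $n\cdot v[u,p]=b(n)$. The closed convex hull of these velocities is therefore $V(r_0)$. By Carathéodory's theorem, every velocity in the relative interior of $V(r_0)$ is viable under a mixture of at most four such inputs.

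As a check, take $N=0$ in 2D, with the CoM above a level foot. The four coordinate directions in (16) give exactly the outer approximation of [13, Theorem 3]. The tilted directions close the gap left there.

### C. Where and when to step

**Corollary 1**: *Fix the state and a schedule satisfying (A1)–(A3).*

*(i) Translate the surfaces of a chosen set of phases by a common vector $o$. The vectors $o$ for which the state is viable form a convex set. In particular, the capture region of any one foothold is convex.*

*(ii) Suppose that phases $k-1$ and $k$ have the same stiffness bounds. The step times $t_k\in(t_{k-1},t_{k+1})$ for which the state is viable form an interval, possibly empty.*

*Proof:* By Lemma 4, raising $c_n$ pointwise can only lower $h_n-c_n$.

In (i), $c_n$ is a nondecreasing function of $n\cdot o$. So if $n$ passes for $o$, it passes for every $o'$ with $n\cdot o'\le n\cdot o$. The set where $n$ passes is therefore convex.

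In (ii), $c_n$ is pointwise monotone in $t_k$, so the set where $n$ passes is an interval.

In both cases, intersect over $n$ and apply Theorem 2.

□

We next leave all the footholds and step times free, as [3] does for the LIP. The foot at the foothold $o_k$ is $o_k+F$, with $F$ nonempty, compact and convex, and $o_0$ is given. Step $k$ must satisfy

$$o_k-o_{k-1}\in R_k,\qquad t_k-t_{k-1}\ge\Delta_k>0,$$

where the reach $R_k$ is compact, convex and contains $0$. The stiffness bounds are constants $0<u^-\le u^+<\infty$.

**Corollary 2**: *In this setting, a state can be captured in at most $N$ steps, for some footholds and step times, if and only if every direction passes for the single schedule*

$$t_k=\Delta_1+\dots+\Delta_k,\qquad CS_k=o_0+F+R_1+\dots+R_k,\qquad k\le N. \tag{17}$$

*Proof:* During phase $k$ of (17), any stepping strategy has taken at most $k$ steps. Since each $R_j$ contains $0$, its CoP lies in $CS_k$. This proves necessity.

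Conversely, Theorem 2 and Lemma 3 give a capturing input for (17), with eventually constant stiffness and constant CoPs

$$p_k=o_0+f_k+\sum_{j=1}^k d_{jk},\qquad f_k\in F,\quad d_{jk}\in R_j .$$

Let $\mu_k=\int_{I_k}\ddot\varphi>0$, and take as step $j$ the average

$$d_j=\frac{\sum_{k\ge j}\mu_kd_{jk}}{\sum_{k\ge j}\mu_k}\in R_j .$$

Replacing each $d_{jk}$ by $d_j$ preserves $\sum_k\mu_kp_k$, and so preserves (5). The new CoPs lie on the feet $o_k+F$, where $o_k=o_0+d_1+\dots+d_k$. By Lemma 2, the robot comes to rest.

□

### D. Unbounded stiffness and the ballistic trajectory

We now return to the setting of [7]. Take a finite schedule in which each phase is either flight or *stance*, the last one being stance. In stance, any locally bounded $u\ge0$ is allowed. Let $H$ be the convex hull of the leg vectors along the ballistic trajectory:

$$H=\operatorname{conv}\{\,r_b(t)-p:\ t\text{ in a stance phase},\ p\in CS(t)\,\}. \tag{18}$$

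**Corollary 3**: *If $0$ is in the relative interior of $H$, the state is capturable. Suppose that no vertical plane containing the ballistic trajectory has all the stance surfaces on one of its closed sides. Then the state is capturable if and only if $0$ is in the interior of $H$.*

*Proof:* Let $0$ be in the relative interior of $H$, and let $E$ be the linear span of $H$. Consider the vectors $\int\mu\,(r_b-p)\,dt$, where $p(t)\in CS(t)$, and $\mu\ge0$ is bounded, compactly supported and zero in flight.

These vectors form a convex cone in $E$, since two pairs $(\mu,p)$ can be added by averaging their CoPs. The closure of this cone contains $H$, and so it is $E$. A convex set that is dense in $E$ equals $E$.

Take the density $e^{-t}$ on $I_N$ with a constant CoP. By the above, we can add a pair that cancels its integral. This gives $(\mu,p)$ with $\int\mu\,(r_b-p)\,dt=0$.

Set $\varphi(t)=\int_t^\infty(s-t)\mu(s)\,ds$ and $u=\mu/\varphi$. This stiffness is bounded, zero in flight and eventually equal to $1$. Its weight is a multiple of $\varphi$, so (7) holds. The input is admissible for a schedule satisfying (A1)–(A3), obtained by splitting $I_N$ at a late time. By Lemma 2, the robot comes to rest.

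Now suppose that the state is capturable and $0$ is not interior to $H$. Then some unit vector $n$ satisfies $n\cdot r_b\le c_n$ in every stance phase. Along the capturing trajectory, $d=n\cdot(r-r_b)$ satisfies $\ddot d\le ud$ with zero initial data. So $d\le0$, by Lemma 4 on bounded intervals.

Since $r$ is bounded, the polynomial $n\cdot r_b$ is bounded below. It is also bounded above on $I_N$, so it is constant. The plane $n\cdot x=n\cdot r_0$ is therefore vertical and contains the ballistic trajectory. All the stance surfaces lie on one of its closed sides, which was excluded.

□

For $N=0$, the condition $0\in H$ says that the foot meets the convex hull of the ballistic trajectory. Up to boundary cases, this is Lemma 3 of [7].

## V. MOTION DECOMPOSITION AND TRACKING CONTROL

In this section we track a reference from the whole interior of $V(r_0)$. Following [7], we run $\dot\omega=\omega^2-u$ inside the controller, so that $1/\omega$ is the virtual state called $T_g$ there. Treating $\omega$ as a fourth divergent component is due to [14].

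### A. Reference and error dynamics

The reference is a piecewise continuous admissible input $(u^*,p^*)$, together with a trajectory $r^*$ of it that stays at bounded distance from $CS(t)$. We assume that it leaves some margin from time to time:

- **(A4)** There are $\rho,\ell,L>0$ such that every time interval of length $L$ contains a *window* of length $\ell$, inside one phase, with three properties. The surface $CS$ lies in a plane whose unit normal $\nu$ has $|\nu\cdot g|\ge\rho$. It contains the disc of radius $\rho$ around $p^*(t)$ in that plane. The stiffness satisfies $u^-+\rho\le u^*\le u^+-\rho$.

Outside the windows, the reference may saturate its inputs or be in flight. Define the error $e=r-r^*$, the divergent state $\eta$ and the new input $a$ by

$$\eta=(\omega,m),\quad m=\dot e+\omega e,\qquad a=(u,w),\quad w=u(p-r^*)-u^*(p^*-r^*). \tag{19}$$

From (1) we get $\ddot e=ue-w$. The motion then splits into a divergent part and a convergent part:

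$$\dot\eta=\omega\,\eta-a,\qquad \dot e=m-\omega e. \tag{20}$$

The admissible values of $a$ at time $t$ form a compact convex set $A(t)\subset\mathbb R^4$, bounded uniformly in $t$. The value $a$ determines $u$, and it determines $p$ whenever $u>0$. The reference corresponds to $a^*=(u^*,0)$ and $\eta^*=(\omega^*,0)$, where $\omega^*$ is given by Lemma 1.

Take an admissible input $a$ on $[t,\infty)$, and normalize its weight by $\varphi(t)=1$. The function

$$\eta_a(s)=\frac1{\varphi(s)}\int_s^\infty\varphi\,a \tag{21}$$

solves the first equation of (20). We call $a$ a *plan* for the point $\eta_a(t)$ at time $t$. Let $\mathcal C(t)$ be the set of points that have a plan. It is convex, by mixing the pairs $(\varphi,\varphi a)$ as in Theorem 1.

Plans can be concatenated. Suppose that an admissible input drives $\eta$ along (20) to a point that has a plan. Then that input followed by the plan is a plan for $\eta$, by backward uniqueness in (20).

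Substituting $u^*(p^*-r^*)=g-\ddot r^*$ in (21) and integrating by parts gives, for $\eta_a(t)=(\omega,m)$,

$$\omega=-\dot\varphi(t),\qquad m=\int_t^\infty\big(\ddot\varphi\,(p-r^*(t))-\varphi\,g\big)\,ds-\dot r^*(t). \tag{22}$$

Comparing with (5), we see that $V(r_0)$ is the image of $\mathcal C(0)$ under the affine surjection

$$(\omega,m)\mapsto\dot r^*(0)+m-\omega\,(r_0-r^*(0)). \tag{23}$$

### B. Control law

Fix $\sigma>\Omega$. The *cost* of a plan at time $t$ is

$$\int_t^\infty e^{\sigma(s-t)}\varphi\,|a-a^*|^2\,ds=\int_t^\infty e^{\sigma(s-t)}\,\frac{|\varphi a-\varphi a^*|^2}{\varphi}\,ds. \tag{24}$$

The factor $\varphi$ makes the cost convex in $(\varphi,\varphi a)$. The exponential factor enforces a rate of decay, as in [16].

Let $J_t(\eta)$ be the infimum of the costs of the plans for $\eta$, or $+\infty$ if there are none. Then $J_t$ is convex. When it is finite, the infimum is attained, by the compactness argument and weak lower semicontinuity of (24) on bounded intervals.

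With $\Pi$ denoting Euclidean projection, the control law is

$$a=\Pi_{A(t)}\Big(a^*(t)+\tfrac12\nabla J_t(\eta)\Big). \tag{25}$$

**Theorem 3**: *Assume (A1)–(A4).*

*(i) The set $\mathcal D=\{(t,\eta):J_t(\eta)<\infty\}$ is open in $[0,\infty)\times\mathbb R^4$, and its slice at time $t$ is the interior of $\mathcal C(t)$. On $\mathcal D$, the law (25) is well defined. It is Lipschitz in $\eta$, locally uniformly in $(t,\eta)$.*

*(ii) If $v_0$ is interior to $V(r_0)$, then $\omega(0)$ can be chosen so that $J_0(\eta(0))<\infty$. For every such choice, the closed loop has a unique solution. It exists for all $t\geq0$, its inputs are admissible, and $r-r^*$ and $\dot r-\dot r^*$ tend to zero exponentially.*

*(iii) If $v_0$ is not interior to $V(r_0)$, then no admissible input makes both $r-r^*$ and $\dot r-\dot r^*$ tend to zero.*

### C. Correcting a plan inside one window

The proof needs one lemma, which shows that a single window can absorb any small change of $\eta$.

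**Lemma 5**: *For each $T>0$ there are $\varepsilon,K>0$, independent of $t$, with the following property. Let $a$ be a plan for $\eta$ at time $t$, with finite cost. Suppose that $|u-u^*|\le\rho/2$ and $|p-p^*|\le\rho/2$ a.e. on a window $W\subset[t,t+T]$. Then there is $\zeta\in\mathbb R^4$ such that*

$$J_t(\eta+d)\le\operatorname{cost}(a)+\zeta\cdot d+K|d|^2\qquad\text{for }|d|\le\varepsilon. \tag{26}$$

*Proof:* Write $W=[s_1,s_2]$ and $d=(d_0,d')$. Place the origin at $r^*(t)$, so that $|p|$ is bounded on $[t,t+T]$ independently of $t$.

We replace $\varphi$ by $\varphi+\chi$, where $\chi$ depends on a number $\beta$ and is defined as follows:

- On $[t,s_1]$, it solves $\ddot\chi=u\chi$ with $\chi(t)=0$ and $\dot\chi(t)=-d_0$.
- On $W$, it is the polynomial of degree at most four that matches $\chi$ and $\dot\chi$ at $s_1$, has $\chi(s_2)=\dot\chi(s_2)=0$, and has $\int_W\chi=\beta$.
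- After $s_2$, it is zero.

On $W$ we also replace $p$ by $p+x/(\ell(\ddot\varphi+\ddot\chi))$, where $x\perp\nu$ is a constant vector. By (22), $\omega$ changes by $d_0$, and $m$ changes by

$$\int_t^{s_2}\ddot\chi\,p\;-\;g\int_t^{s_1}\chi\;-\;\beta g\;+\;x. \tag{27}$$

On $W$, $\nu\cdot p$ is a constant $c$. So $\int_W\ddot\chi\,\nu\cdot p=-c\,\dot\chi(s_1)$, which does not depend on $\beta$. Since $|\nu\cdot g|\ge\rho$, exactly one $\beta$ makes the $\nu$-component of (27) equal to $\nu\cdot d'$. Exactly one $x$ then makes (27) equal to $d'$. Thus $\chi$, $\ddot\chi$ and $x$ are linear in $d$, with coefficients bounded independently of $t$ and $a$.

We have $\varphi\ge e^{-\Omega T}$ on $[t,t+T]$, and $\ddot\varphi\ge\frac\rho2e^{-\Omega T}$ on $W$. So for a small uniform $\varepsilon$ and $|d|\le\varepsilon$, we have $\varphi+\chi\ge\varphi/2$, and $u$ and $p$ change by at most $\rho/2$ on $W$. They are unchanged elsewhere. The new input is therefore admissible, has weight $\varphi+\chi$, and is a plan for $\eta+d$.

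Its pair $(\varphi,\varphi a)$ is affine in $d$, with bounded coefficients, and is unchanged after $t+T$. By (24), its cost is a smooth function of $d$ with uniformly bounded second derivatives. Taylor's formula gives (26).

□

Apply the lemma to $a^*$ with $T=L$. This plan has cost zero and $J_t\ge0$, so $\zeta=0$. We obtain constants $\varepsilon_0,K_0$ such that, for all $t$,

$$J_t(\eta^*(t)+d)\le K_0|d|^2\qquad\text{for }|d|\le\varepsilon_0. \tag{28}$$

### D. Proof of Theorem 3

*Step 1: plans of finite cost converge.* Let $a$ be a plan at time $t$ with cost at most $M$. Since $\varphi(s)\ge e^{-\Omega(s-t)}$, its tail from time $s$ has cost at most $Me^{-(\sigma-\Omega)(s-t)}$. That tail cost is at least $\int_s^\infty|a-a^*|^2$.

The difference $\omega-\omega^*$ is bounded, and its derivative is $(\omega+\omega^*)(\omega-\omega^*)-(u-u^*)$. Together with (21), this gives

$$|\omega-\omega^*|(s)\le\int_s^\infty e^{-\kappa(s'-s)}|u-u^*|\,ds',\qquad|m(s)|\le\int_s^\infty e^{-\kappa(s'-s)}|w|\,ds'.$$

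By the Cauchy–Schwarz inequality,

$$|\eta_a(s)-\eta^*(s)|^2\le\frac M{2\kappa}\,e^{-(\sigma-\Omega)(s-t)}. \tag{29}$$

*Step 2: the domain of $J$.* Let $(t,\eta)\in\mathcal D$, with a plan $a$ of finite cost, extended by $a^*$ before time $t$. By (29), $\eta_a$ is within $\varepsilon_0/2$ of $\eta^*$ at some time $T>t$.

By continuous dependence in (20), the same input brings every $(t',\eta')$ near $(t,\eta)$ within $\varepsilon_0$ of $\eta^*(T)$. Concatenating with a plan from (28) shows that $\mathcal D$ is open and that $J$ is locally bounded on it.

Now take any plan for any $\eta\in\mathcal C(t)$, and replace it by $a^*$ after time $T$. The result has finite cost. By the compactness argument, it is a plan for a point that tends to $\eta$ as $T\to\infty$. So $\{J_t<\infty\}$ is an open convex set, contained in $\mathcal C(t)$ and dense in it. It is therefore the interior of $\mathcal C(t)$.

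*Step 3: optimal plans obey the law.* Let $a$ be an optimal plan of finite cost, and write $\eta(s)=\eta_a(s)$. Its tails are optimal, because replacing a tail by another plan for the same point changes neither $\eta$ nor $\varphi$ at earlier times.

Let $s$ be a Lebesgue point of $a$, interior to a phase, at which the reference input is continuous. Take $\hat a\in A(s)$. Hold the corresponding $(u,p)$ on $[s,s+\Delta]$, and then resume $a$. Integrating (20) backward from $s+\Delta$ shows that this is a plan at time $s$ for

$$\eta(s)+\Delta\,(\hat a-a(s))+o(\Delta).$$

On $[s,s+\Delta]$ the two functions $\omega$ differ by $O(\Delta)$. So the two weights at $s+\Delta$ differ by $O(\Delta^2)$. The cost of the new plan is therefore

$$J_s(\eta(s))+\Delta\big(|\hat a-a^*(s)|^2-|a(s)-a^*(s)|^2\big)+o(\Delta).$$

Let $\zeta$ be any subgradient of $J_s$ at $\eta(s)$. One exists by Step 2. The subgradient inequality shows that $a(s)$ minimizes $|\hat a-a^*(s)|^2-\zeta\cdot\hat a$ over $\hat a\in A(s)$. That is,

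$$a(s)=\Pi_{A(s)}\big(a^*(s)+\tfrac12\zeta\big)\qquad\text{for a.e. }s. \tag{30}$$

*Step 4: the gradient is Lipschitz.* Suppose that $|\eta(s)-\eta^*(s)|\le\theta$, where $0<\theta\le\varepsilon_0/2$. For $|d|=\theta$, (28) gives

$$\zeta\cdot d\le J_s(\eta(s)+d)\le4K_0\theta^2 .$$

So $|\zeta|\le4K_0\theta$. Projection is nonexpansive and $a^*(s)\in A(s)$, so (30) gives $|a(s)-a^*(s)|\le2K_0\theta$.

On a window we have $u^*\ge\rho$ and $w=u(p-p^*)+(u-u^*)(p^*-r^*)$. Hence a small $|a-a^*|$ makes both $|u-u^*|$ and $|p-p^*|$ small there.

Now fix $M$. By (29), there is a time $T_M$ such that every optimal plan at time $t$ with cost at most $M$ meets the hypothesis of Lemma 5 on all windows after $t+T_M$. Apply that lemma with $T=T_M+L$. We get $\varepsilon_M,K_M$ such that, whenever $J_t(\eta)\le M$,

$$J_t(\eta+d)\le J_t(\eta)+\zeta\cdot d+K_M|d|^2\qquad\text{for }|d|\le\varepsilon_M, \tag{31}$$

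for some $\zeta$. Since $J_t$ is convex, it is differentiable at $\eta$ with gradient $\zeta$.

Let $\eta_1\ne\eta_2$ both have $J_t\le M$, with gradients $\zeta_1,\zeta_2$, and let $|d|=|\eta_2-\eta_1|\le\varepsilon_M/2$. Convexity gives

$$J_t(\eta_2+d)\ge J_t(\eta_2)+\zeta_2\cdot d\ge J_t(\eta_1)+\zeta_1\cdot(\eta_2-\eta_1)+\zeta_2\cdot d .$$

Comparing with (31) at $\eta_1$, we get $(\zeta_2-\zeta_1)\cdot d\le4K_M|d|^2$. The direction of $d$ is arbitrary, so

$$|\zeta_2-\zeta_1|\le4K_M|\eta_2-\eta_1|.$$

Since $J$ is locally bounded on $\mathcal D$, this proves (i).

*Step 5: the closed loop.* An affine map sends the relative interior of a convex set onto the relative interior of its image [17, Theorem 6.6]. The set $\mathcal C(0)$ has nonempty interior by (28). So (23) maps the interior of $\mathcal C(0)$ onto the interior of $V(r_0)$. With Step 2, this gives the choice of $\omega(0)$.

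By (30), the optimal plan for $\eta(0)$ gives a solution of the closed loop, which remains in $\mathcal D$. By (i) and Gronwall's inequality, it is the only solution. By (29), $m$ decays exponentially. Since $\omega\ge\kappa$, the second equation of (20) gives the same for $e$ and $\dot e$. This proves (ii).

*Step 6: no controller does better.* Suppose that an admissible input makes $e$ and $\dot e$ tend to zero. Choose $T$ with $|\dot e(T)+\omega^*(T)e(T)|<\varepsilon_0$. Under the same input, this inequality also holds for all initial velocities near $v_0$.

For each of them, (28) gives a plan at time $T$ for the point $\big(\omega^*(T),\ \dot e(T)+\omega^*(T)e(T)\big)$. Along that plan, $m$ is bounded and $\omega\geq\kappa$, so $e$ is bounded. All these velocities are therefore viable, and $v_0$ is interior to $V(r_0)$. This proves (iii).

□

### E. Initialization and re-initialization

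To initialize the virtual state, one can minimize the convex function $\omega\mapsto J_t(\omega,\dot e+\omega e)$ of a single variable. Any $\omega$ with a finite value will do. After a push, the same choice is made again, in the manner of [7]. Theorem 3, applied from the time of the push, shows that this succeeds exactly when the robot can still return to the reference under the given schedule.

## VI. DISCUSSION

The results are exact for the model (1)–(2), in which actuation is limited through the stiffness. Direct force limits, friction, leg length and collisions with the terrain are not covered. They depend on $r$ through more than $n\cdot r$, so the scalar equation (13) no longer closes.

Some of these limits can be added conservatively by constraining the DCM, as [14] does for the height. For a closed convex set $Q$, the constraint $\xi(t)\in Q$ is convex in $(\varphi,q)$, by (8). By (9), it keeps the CoM in $Q$ if the CoM starts there. An exact treatment remains open, as does variable angular momentum.

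Corollary 2 needs convex reach sets that contain the origin. It does not cover footholds that must satisfy reach limits and also lie on separate stepping stones. There, Theorem 2 decides each candidate sequence exactly, but the sequences must still be searched.

The law (25) is not in closed form, since evaluating it requires solving a convex program over an infinite horizon. We have not analyzed its discretization or tested it on a robot. Assumption (A4) also excludes gaits made only of point contacts, although Theorems 1 and 2 apply to them.

## VII. CONCLUSION

For a given contact schedule with stiffness bounds, capturability of the 3D VHIP is a convex problem once the weight of the input is taken as the unknown. The robot can be captured exactly when no single direction shows that it falls, and each direction is tested in closed form. Capture regions are convex, and one fixed CoP per phase is always enough.

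When a reference regularly keeps a margin on a flat, non-vertical foot, the same convexity gives a locally Lipschitz feedback that tracks it from the whole interior of the viable set. No controller can track it from any other state.
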